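\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\title{Infinite Poisson Factor Models, Sharp Inverse Bounds, and Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dg}{d_{\mathrm g}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\maketitle

\begin{abstract}
Bayesian nonparametric models for count matrices describe a document as a Poisson draw around a nonnegative combination of infinitely many topics. The gamma-Poisson, beta-Bernoulli and negative binomial models differ in the distribution they give to the coefficients, or scores. In this paper we show that the topics can be recovered when the scores are only assumed to be independent and nonnegative. We record the topics in a measure that weights each one by the variance of its score given an empty document. If two models have document distributions within $\varepsilon$ in total variation, then all projections of their topic measures to a fixed dimension are within $C/\sqrt{\log(1/\varepsilon)}$ in bounded Lipschitz distance, and this order is sharp. The constant depends only on that dimension and on a lower bound for the probability of an empty document. It does not depend on the vocabulary size or the number of topics, and no rank, separation or moment condition is needed. As a consequence, the minimax rate from $N$ documents is $(\log N)^{-1/2}$ for vocabularies of size at most $N^{1-\gamma}$. For a fixed vocabulary and a bounded fourth moment, we construct a variational posterior that attains this rate. The guarantees are statistical, and we do not claim efficient computation.
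\end{abstract}

\section{Introduction}
Poisson factor analysis models a word-by-document count matrix as $\mathrm{Poi}(\Phi S)$, where the columns of $\Phi$ are topics and $S$ holds nonnegative scores. Priors built from completely random measures let the number of topics be infinite. Given the corpus-level parameters, the scores are then independent across topics. They are Poisson in the infinite gamma-Poisson model~\cite{titsias}, Bernoulli variables times positive weights under beta process priors~\cite{paisley}, and gamma variables in negative binomial process models~\cite{zhou}.

Roychowdhury and Kulis~\cite{rk} used a stick-breaking construction of the gamma process to fit the first of these models variationally. They compared it with the alternatives by held-out likelihood, and the variational fits scored almost identically. Such a comparison concerns the distribution of the documents, whereas the purpose of the fit is to find topics. Do two models that predict the same documents have to contain the same topics? The usual arguments do not decide this. Infinitely many topics are linearly dependent and cannot be separated from one another, and those drawn from a Dirichlet base measure are dense in the simplex and have no anchor words. A change in the topics could also be offset by changes in infinitely many unknown score distributions.

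In this paper we answer the question for all models with independent nonnegative scores. Our main result, Theorem~\ref{thm:main}, is an inverse bound. An error $\varepsilon$ in the document distribution moves each fixed-dimensional projection of the variance-weighted topic measure by at most $C/\sqrt{\log(1/\varepsilon)}$. The constant depends on the model only through the probability of an empty document. Theorem~\ref{thm:lower} shows that this order cannot be improved. At $\varepsilon=0$ the score distributions are determined as well, up to deterministic shifts (Theorem~\ref{thm:id}). We then turn to inference from $N$ documents generated by such a model, with at most $N^{1-\gamma}$ vocabulary words. Any variational posterior whose evidence bound falls short of the true log-likelihood by $O_P(N^{1-\gamma})$ recovers the projections at rate $(\log N)^{-1/2}$ (Theorem~\ref{thm:vi}). We verify this condition for an explicit prior when the vocabulary is fixed and the total score has a bounded fourth moment (Theorem~\ref{thm:prior}), and we show that the rate is minimax (Theorem~\ref{thm:minimax}).

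\medskip
\noindent\textbf{Related Work.} With finitely many topics, our model is the discrete independent component analysis (ICA) model of~\cite{pod}, whose cumulant methods recover linearly independent topics. Identifiability of finitely many non-Gaussian sources, possibly more than the dimension, goes back to~\cite[Theorem 10.3.1]{klr}; see also~\cite{ek,ws,forre}. The classical proof removes the sources one at a time by differencing, which requires their number to be finite. Extensions of the Darmois--Skitovich theorem to infinite sums~\cite{ibr} treat the different question of when two linear forms can be independent. Quantitative guarantees for overcomplete ICA involve the number of sources and a condition number~\cite{gvx}, and in low dimension distinct finite models can be exponentially close~\cite{and}. Sharp rates for admixture models with a fixed number of topics and Dirichlet weights appear in~\cite{adm}. For infinite \emph{mixtures} with a known kernel, logarithmic inverse bounds are due to Nguyen~\cite{nguyen}, and we follow him in comparing latent structures by a transportation-type distance. We know of no earlier inverse bound for factor models that is uniform over both the number of factors and their distributions. The modulus we obtain has the same form as in Sapogov's stability theorem for normal decompositions~\cite{sap}.

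Several of our tools are borrowed. The diagonal structure of cumulants is standard in ICA. Jackson's theorem is used to pass from moments to Lipschitz functions in~\cite{kv}. The three-lines theorem and duality are used for linear inverse problems with count data in~\cite{psw,pw}, and our variational analysis follows~\cite{pati,zg}. The difficulty specific to our problem is that the data reveal only the high-order cumulants of a polynomial function of the topics. We recover the missing low-order ones from nonnegativity, by a continuation argument that allows the Laplace transforms of the scores to have complex zeros.

\section{Background}
\subsection{Completely random measures}
Let $\Delta$ be the probability simplex in $\mathbb R^V$, where $V\ge2$. A random finite measure $\Theta$ on $\Delta$ is a completely random measure (CRM) if it gives independent masses to disjoint Borel sets~\cite{kingman}. We allow fixed atoms, a Poisson component and a deterministic component. The main example is
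\begin{equation}\label{eq:atomic}
\Theta=\sum_{k=1}^\infty S_k\delta_{\phi_k},
\end{equation}
with distinct fixed topics $\phi_k$ and independent scores $S_k\ge0$ whose sum is almost surely finite. Write
\[
\Theta(f)=\int f\,d\Theta,\qquad T=\Theta(\Delta),\qquad X=\int\phi\,\Theta(d\phi),
\]
so that $T=\sum_vX_v$. For $s>0$ define the tilted expectation $\E_s[\,\cdot\,]=\E[\,\cdot\,e^{-sT}]/\E e^{-sT}$. The factor $e^{-sT}$ splits over the cells of any partition, so $\Theta$ is still a CRM under $\E_s$. It also has exponential moments under $\E_s$.

Let $\kappa_r$ denote the joint cumulant of $r$ variables under $\E_1$. For bounded Borel $p$ and complex $z$ near $0$, differentiating the cumulant generating function of $(\Theta(p),T)$ gives
\begin{equation}\label{eq:series}
\frac{\E_1[\Theta(p)e^{-zT}]}{\E_1e^{-zT}}=\sum_{r\ge1}\kappa_r(\Theta(p),T,\dots,T)\frac{(-z)^{r-1}}{(r-1)!}.
\end{equation}

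\begin{lem}\label{lem:cum}
For bounded Borel functions $f_1,\dots,f_r$ on $\Delta$,
\[
\kappa_r(\Theta(f_1\cdots f_r),T,\dots,T)=\kappa_r(\Theta(f_1),\dots,\Theta(f_r)).
\]
\end{lem}
\begin{proof}
Suppose that the $f_i$ are constant on the cells $A$ of a finite partition. Mixed cumulants of independent variables vanish, so both sides equal
\[
\sum_Af_1(A)\cdots f_r(A)\,\kappa_r(\Theta(A),\dots,\Theta(A)).
\]
Since $|\Theta(f)|\le\|f\|_\infty T$, both sides are continuous under uniform limits.
\end{proof}

\subsection{Poisson factor models and their topic measures}
A \emph{model} is the law of a CRM $\Theta$ on $\Delta$. A document is a count vector $D$ whose coordinates are independent given $\Theta$, with $D_v\sim\mathrm{Poi}(X_v)$. We write $P$ for its law and $P(0)=\E e^{-T}>0$ for the probability that it is empty. With $\zeta^D=\prod_v\zeta_v^{D_v}$, we have
\begin{equation}\label{eq:pgf}
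\E\zeta^D=P(0)\,\E_1e^{\langle\zeta,X\rangle},\qquad \zeta\in\mathbb C^V,\ \|\zeta\|_\infty\le1,
\end{equation}
where $\langle\zeta,X\rangle=\sum_v\zeta_vX_v$. The measure $\Theta$ is drawn afresh for each document. Corpus-level quantities, such as the gamma process draw $G=\sum_kg_k\delta_{\phi_k}$ of~\cite{rk}, are parameters of its law.

Tilting by $e^{-T}$ is the same as conditioning on $D=0$. We define the \emph{topic measure} by
\[
M(A)=\operatorname{Var}(\Theta(A)\mid D=0).
\]
By independence this is a finite measure, and $\int p\,dM=\kappa_2(\Theta(p),T)$. The conditioning makes it well defined without moment assumptions. In \eqref{eq:atomic}, the atoms of $M$ are exactly the topics with nonconstant scores. For $S_k\sim\mathrm{Poi}(g_k)$ we get $M=G/e$, so in the gamma-Poisson model $M$ is the gamma process draw up to a fixed factor. For gamma scores with shapes $r_k$ and rate $c$, we get $M=(1+c)^{-2}\sum_kr_k\delta_{\phi_k}$.

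Tildes mark the quantities of a second model. We compare topic measures by
\[
W_j(M,\tilde M)=\sup_{f,\,a_1,\dots,a_j}\left|\int f(\langle a_1,\phi\rangle,\dots,\langle a_j,\phi\rangle)\,(M-\tilde M)(d\phi)\right|,
\]
where $a_i\in[-1,1]^V$ and $f:[-1,1]^j\to[-1,1]$ is $1$-Lipschitz for the maximum norm. Thus $j$ is the dimension of a projection. For fixed $V$, the distance $W_V$ is equivalent to the bounded Lipschitz distance on $\Delta$. We compare document laws through their generating functions:
\[
\dg(P,\tilde P)=\sup_{\zeta\in\mathbb C^V,\ \|\zeta\|_\infty\le1/2}\bigl|\E\zeta^D-\E\zeta^{\tilde D}\bigr|\ \le\ 2\,\mathrm{TV}(P,\tilde P).
\]

\section{The Inverse Bound for Poisson Factor Models}
\subsection{Identifiability}
We begin with the exact case, which shows how nonnegativity enters.

\begin{thm}\label{thm:id}
Two models satisfy $P=\tilde P$ if and only if $\Theta$ has the law of $\tilde\Theta+\beta$ for a deterministic finite signed measure $\beta$ with $\int\phi\,\beta(d\phi)=0$. In that case $M=\tilde M$. If also $\operatorname{ess\,inf}T=0$, then $\beta=0$.
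\end{thm}
\begin{proof}
The condition is clearly sufficient. Suppose that $P=\tilde P$, so that $X$ and $\tilde X$ have the same cumulants under $\E_1$ by \eqref{eq:pgf}. Let $p(\phi)=\phi_{v_1}\cdots\phi_{v_m}$ be a monomial. For $r\ge\max(m,1)$, Lemma~\ref{lem:cum} gives
\[
\kappa_r(\Theta(p),T,\dots,T)=\kappa_r(X_{v_1},\dots,X_{v_m},T,\dots,T),
\]
which is the same in both models. By \eqref{eq:series}, the real analytic function
\[
s\longmapsto\E_s\Theta(p)-\E_s\tilde\Theta(p),\qquad s>0,
\]
has a terminating Taylor series at $s=1$, so it is a polynomial. The tilted mean $\E_sT$ is nonincreasing in $s$, and $0\le\Theta(p)\le T$. The polynomial is therefore bounded on $[1,\infty)$, and hence constant.

Polynomials determine finite signed measures on $\Delta$. It follows that $\beta(A)=\E_s\Theta(A)-\E_s\tilde\Theta(A)$ does not depend on $s$, and the case $m=r=1$ gives $\int\phi\,\beta(d\phi)=0$. By independence, $\E_s\Theta(A)=-\partial_s\log\E e^{-s\Theta(A)}$. Integrating from $0$ shows that $\Theta(A)$ and $\tilde\Theta(A)+\beta(A)$ have the same Laplace transform. Independence then gives equality of the joint laws on every finite partition. A deterministic shift does not change $M$.

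If $\operatorname{ess\,inf}T=0$, then $\operatorname{ess\,inf}\Theta(A)=0$, which forces $\beta(A)\le0$ for every $A$. Since $\beta(\Delta)=0$, we obtain $\beta=0$.
\end{proof}

The condition $\operatorname{ess\,inf}T=0$ holds in \eqref{eq:atomic} whenever every score has $0$ in its support. This covers all the models named in the introduction. Under it, the topics and score distributions together depend continuously on $P$.

\begin{cor}\label{cor:cont}
Fix $V$ and a model with $\operatorname{ess\,inf}T=0$. If a sequence of models satisfies $\dg(P_n,P)\to0$, then $\Theta_n\to\Theta$ in distribution, for the weak topology on finite measures.
\end{cor}
\begin{proof}
Cauchy's formula and Scheff\'e's lemma give $P_n\to P$ in total variation. The document lengths are therefore tight, and so are their Poisson means $T_n$. As $\Delta$ is compact, $(\Theta_n)$ is tight. In any subsequential limit, the integrals of continuous functions with disjoint supports are independent. Approximating indicators of disjoint compact sets by such functions, and Borel sets from inside by compact sets, shows that the limit is a CRM. Its document law is $P$, so Theorem~\ref{thm:id} identifies it.
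\end{proof}

\subsection{Stability analysis}
The proof of Theorem~\ref{thm:id} lets $s$ tend to infinity. With an error $\varepsilon$, we will reach only $|s|\approx\sqrt{\log(1/\varepsilon)}$. To control a polynomial well enough from such a range, we need bounds on a complex circle, and that circle must avoid the zeros of the Laplace transforms. We use the discs
\[
\mathcal K_\rho=\{z:|z-\rho/2|\le\rho/2\}=\{0\}\cup\{z:\re(1/z)\ge1/\rho\}.
\]

\begin{lem}\label{lem:circle}
Let $Y\ge0$ be a random variable with $\E Y\le A$, and put $u(z)=-\log|\E e^{-zY}|$ for $\re z\ge0$. For every $R>0$ there is $\rho\in[R,2R]$ such that, with $z(\theta)=\frac\rho2(1-e^{i\theta})$,
\[
\sup_\theta u(z(\theta))\le20AR,\qquad\int_{-\pi}^{\pi}\frac{u(z(\theta))}{|z(\theta)|^2}\,d\theta\le\frac{2\pi A}{\rho}.
\]
\end{lem}
\begin{proof}
The function $w\mapsto\E e^{-Y/w}$ is analytic, bounded by $1$ and not identically zero on $\re w>0$. Its canonical factorization~\cite[Chapter II]{garnett} gives
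\[
u(1/w)=c\re w+\int_{\mathbb R}\frac{\re w}{|w-it|^2}\,\nu(dt)+\sum_k\log\left|\frac{w+\bar w_k}{w-w_k}\right|,
\]
where $c\ge0$, $\nu$ is a positive measure, and the $w_k$ are the zeros. Every term is nonnegative. For real $w>0$, Jensen's inequality gives $w\,u(1/w)\le A$. Let $w\to\infty$ and apply Fatou's lemma. With $x_k=\re w_k$, this yields
\[
c=0,\qquad\nu(\mathbb R)+2\sum_kx_k\le A.
\]
Consequently, for every $a>0$,
\begin{align*}
\int_{\mathbb R}u\Bigl(\frac1{a+iy}\Bigr)dy&=\pi\nu(\mathbb R)+2\pi\sum_k\min(a,x_k)\le\pi A,\\
\sup_yu\Bigl(\frac1{a+iy}\Bigr)&\le\frac{\nu(\mathbb R)}a+\sum_k\log\frac{a+x_k}{|a-x_k|}.
\end{align*}
Put $a_0=1/(2R)$. We claim that $\int_{a_0}^{2a_0}\log\frac{a+x}{|a-x|}\,da\le20x$ for all $x>0$. If $x\le a_0/2$, the integrand is at most $4x/a_0$. Otherwise the identity $\int_0^\infty\log\frac{a+x}{|a-x|}\frac{da}a=\pi^2/2$ bounds the integral by $\pi^2a_0\le20x$.

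Averaging over $[a_0,2a_0]$ now gives an $a$ for which the supremum is at most $10A/a_0=20AR$. Take $\rho=1/a$. The substitution $a+iy=1/z(\theta)$ has $|dy|=\frac\rho2|z(\theta)|^{-2}d\theta$, which gives the integral bound.
\end{proof}

\begin{thm}\label{thm:main}
Fix $B\ge1$ and $j\ge1$. There are constants $C$ and $\varepsilon_0>0$, depending only on $B$ and $j$, with the following property. For every $V\ge2$ and any two models with $P(0)\ge e^{-B}$ and $\dg(P,\tilde P)\le\varepsilon\le\varepsilon_0$,
\[
W_j(M,\tilde M)\le\frac C{\sqrt{\log(1/\varepsilon)}}.
\]
\end{thm}
\begin{proof}
Constants $C$ depend only on $B$ and $j$ and may change from line to line. Put $b=B+1$. For small $\varepsilon_0$ we have $\tilde P(0)\ge e^{-b}$. Both models then satisfy
\begin{equation}\label{eq:mom}
\E_1e^T=1/P(0)\le e^b,\qquad\E_1T\le b,\qquad M(\Delta)\le\E_1T^2\le e^b.
\end{equation}
Set
\[
\delta=\frac{e^{-b}}4,\qquad\eta=\frac\delta{2e},\qquad L=\log\frac1\varepsilon,\qquad R=\Bigl(\frac{\eta L}{8(80b+3)}\Bigr)^{1/2}.
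\]
We take $\varepsilon_0$ small enough that $2\le R\le L/2$, and we prove that $W_j\le C/R$.

For a bounded real Borel function $p$ on $\Delta$, define
\[
F(z)=\E_1e^{-zT}\,\E_1e^{-z\tilde T},\qquad g_p(z)=\frac{\E_1[\Theta(p)e^{-zT}]}{\E_1e^{-zT}}-\frac{\E_1[\tilde\Theta(p)e^{-z\tilde T}]}{\E_1e^{-z\tilde T}}.
\]
By \eqref{eq:series}, $g_p'(0)=-\int p\,d(M-\tilde M)$. The function $g_p$ may have poles, but $F$ and $Fg_p$ are analytic on $\re z>-1$, and
\begin{equation}\label{eq:bdd}
|F(z)|\le1,\qquad|F(z)g_p(z)|\le2b\|p\|_\infty\qquad(\re z\ge0).
\end{equation}
Under the tilted laws, $F$ is the Laplace transform of the sum of independent copies of $T$ and $\tilde T$. Apply Lemma~\ref{lem:circle} to this sum, with $A=2b$ and $u=-\log|F|$. It supplies a circle $\partial\mathcal K_\rho$, not depending on $p$, on which $|F|\ge e^{-40bR}$.

Fix $a_1,\dots,a_j\in[-1,1]^V$. Call $p$ \emph{admissible of degree $m$} if it is obtained by evaluating at $(\langle a_1,\phi\rangle,\dots,\langle a_j,\phi\rangle)$ a real polynomial of total degree at most $m$ that is bounded by $1$ on $[-1,1]^j$. Expansion in products of Chebyshev polynomials shows that the absolute values of the coefficients of this polynomial sum to at most $2^j(m+1)^j3^m\le C^m$. In Steps 1 to 3, $p$ is admissible of degree $m$, with $2\le m\le R$.

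\medskip\noindent\emph{Step 1: $g_p$ is nearly a polynomial near the origin.}
Let $\Psi(\zeta)=\E_1e^{\langle\zeta,X\rangle}$. By \eqref{eq:mom}, $|\Psi-1|\le2e^b$ on the unit polydisc. The Schwarz lemma then gives $|\Psi-1|\le1/2$ for $\|\zeta\|_\infty\le\delta$, and the same holds for $\tilde\Psi$. On this smaller polydisc \eqref{eq:pgf} gives $|\Psi-\tilde\Psi|\le2e^{2b}\varepsilon$, so $|\log\Psi-\log\tilde\Psi|\le4e^{2b}\varepsilon$.

Take $v_1,\dots,v_r\in[-1,1]^V$, substitute $\zeta=\sum_iy_iv_i$, and apply Cauchy's estimate on $|y_i|\le\delta/r$. This shows that $\kappa_r(\langle v_1,X\rangle,\dots,\langle v_r,X\rangle)$ differs between the two models by at most $4e^{2b}\varepsilon(r/\delta)^r$.

If $r\ge m$, each monomial of $p$ is a product of exactly $r$ functions $\langle v_i,\phi\rangle$, after padding with $\langle\mathbf 1,\phi\rangle=1$. By Lemma~\ref{lem:cum} and \eqref{eq:series}, the coefficient of $z^{r-1}$ in $g_p$ is then at most $C^m\varepsilon\,r(e/\delta)^r$ in absolute value. Let $q$ consist of the terms of degree less than $m$ in the Taylor series of $g_p$. That series converges on $|z|<\delta$. Summing its tail gives
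\begin{equation}\label{eq:local}
|g_p(z)-q(z)|\le C^m\varepsilon|z|\le\sqrt\varepsilon\,|z|\qquad(|z|\le\eta),
\end{equation}
where the last inequality holds for small $\varepsilon_0$ because $m\le\sqrt L$.

\medskip\noindent\emph{Step 2: the approximation holds on the whole circle.}
Let $H=Fg_p-Fq$ and $J=\max_{\mathcal K_\rho}|q|$. By \eqref{eq:bdd} and \eqref{eq:local}, $|H|\le\sqrt\varepsilon$ on $\mathcal K_\eta$. The disc $\mathcal K_{4R}$ lies in the disc concentric with $\mathcal K_\rho$ and seven times as wide. Hence $|q|\le7^mJ$ there, and
\[
|H|\le e^{2R}(2b+J)\quad\text{on }\mathcal K_{4R}.
\]
Apply the three-lines theorem to the bounded function $H(1/w)$ on the strip $1/(4R)\le\re w\le1/\eta$. At $\re w=1/\rho\ge1/(2R)$, the bound $\sqrt\varepsilon$ enters with exponent at least $\eta/(4R)$. Dividing by $|F|$ and using the definition of $R$, we find that on $\partial\mathcal K_\rho$
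\[
|g_p-q|\le\exp\Bigl(40bR+2R-\frac{\eta L}{8R}\Bigr)(2b+J)=e^{-(40b+1)R}(2b+J).
\]
This also bounds $J$. Indeed $|g_p|\le2be^{40bR}$ on the circle by \eqref{eq:bdd}, so $J\le2be^{40bR}+\frac12(2b+J)$ and hence $2b+J\le8be^{40bR}$. Thus $|g_p-q|\le8be^{-R}$ on the circle. Using \eqref{eq:local} for the part with $|z|\le\eta$, we conclude that
\begin{equation}\label{eq:global}
|g_p(z)-q(z)|\le Ce^{-R}|z|\qquad(z\in\partial\mathcal K_\rho).
\end{equation}

\medskip\noindent\emph{Step 3: nonnegativity controls the polynomial.}
For $|\theta|\le\pi$ put $h_p(\theta)=\re\int_0^\theta g_p(z(t))z'(t)\,dt$. We claim that every bounded real Borel $p$ satisfies
\begin{equation}\label{eq:dom}
|h_p(\theta)|\le\|p\|_\infty\,u(z(\theta)).
\end{equation}
Suppose first that $p$ takes the value $p_k$ on the cell $A_k$ of a finite partition. Let $f_k(z)=\E_1e^{-z\Theta(A_k)}$, and define $\tilde f_k$ likewise. By independence $F=\prod_kf_k\tilde f_k$, so no factor vanishes on the circle, and $g_p=\sum_kp_k(\tilde f_k'/\tilde f_k-f_k'/f_k)$. Therefore
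\[
h_p(\theta)=\sum_kp_k\bigl(\log|\tilde f_k(z(\theta))|-\log|f_k(z(\theta))|\bigr).
\]
The masses of the cells are nonnegative, so all these logarithms are nonpositive. Their sum is $-u(z(\theta))$, which proves \eqref{eq:dom} for simple $p$. Uniform approximation, justified by \eqref{eq:bdd} and the lower bound on $|F|$, gives the general case.

Return to admissible $p$, and let $Q(z)=\int_0^zq$. The arc from $0$ to $z(\theta)$ has length at most $\frac\pi2|z(\theta)|$, and $|z|$ increases along it. So \eqref{eq:global} gives $|h_p(\theta)-\re Q(z(\theta))|\le Ce^{-R}|z(\theta)|^2$. Define
\[
\tau(\theta)=\frac{\re Q(z(\theta))}{|z(\theta)|^2},\qquad U(\theta)=\frac{u(z(\theta))}{|z(\theta)|^2}+Ce^{-R}.
\]
The function $U$ does not depend on $p$ or $m$. By \eqref{eq:dom} and Lemma~\ref{lem:circle},
\begin{equation}\label{eq:U}
|\tau|\le U,\qquad\int_{-\pi}^\pi U(\theta)\,d\theta\le\frac CR.
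\end{equation}
The numerator of $\tau$ is a cosine polynomial of degree at most $m$ that vanishes at $0$. The denominator is $\rho^2(1-\cos\theta)/2$. Hence $\tau$ is itself a cosine polynomial, of degree less than $m$.

On the circle we have $\re z=|z|^2/\rho$ and $\re z^2=-|z|^2+2|z|^4/\rho^2$. It follows that $\tau(0)=q(0)/\rho-q'(0)/2$. Since $|q(0)|\le2b$ and $q'(0)=g_p'(0)$,
\begin{equation}\label{eq:tau}
\left|\int p\,d(M-\tilde M)\right|\le2|\tau(0)|+\frac{4b}R.
\end{equation}

\medskip\noindent\emph{Step 4: summing over degrees.}
Let $\mathsf F_n(\theta)=\sum_{|k|<n}(1-|k|/n)e^{ik\theta}$ be the Fej\'er kernel. It satisfies $\mathsf F_n(0)=n$ and $0\le\mathsf F_n(\theta)\le\min\{n,\pi^2/(n\theta^2)\}$ on $[-\pi,\pi]$. Put
\[
\Lambda_m=-2\mathsf F_m+5\mathsf F_{2m}-2\mathsf F_{4m}.
\]
Its Fourier coefficients equal $1$ for $|k|\le m$, so $\tau(0)=\frac1{2\pi}\int_{-\pi}^\pi\Lambda_m\tau\,d\theta$. Moreover $\Lambda_m(0)=0$, and $|\Lambda_m'|\le Cm^2$ by Bernstein's inequality. Thus $|\Lambda_m(\theta)|/m\le C\min\{m|\theta|,(m|\theta|)^{-2}\}$, and
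\begin{equation}\label{eq:dyadic}
\sup_{|\theta|\le\pi}\ \sum_{m=2,4,8,\dots}\frac{|\Lambda_m(\theta)|}m\le C.
\end{equation}

Let $f$ be a test function for $W_j$. By Jackson's theorem on the cube~\cite{timan}, for every $m\ge1$ some polynomial of total degree at most $m$ approximates $f$ uniformly within $C/m$. Taking differences of these approximations along powers of two gives
\[
f(\langle a_1,\phi\rangle,\dots,\langle a_j,\phi\rangle)=\sum_{m=2,4,8,\dots;\ m\le R}\frac Cm\,p_m(\phi)+f_0(\phi),
\]
where $p_m$ is admissible of degree $m$ and $\|f_0\|_\infty\le C/R$. By \eqref{eq:mom}, \eqref{eq:U}, \eqref{eq:tau} and \eqref{eq:dyadic}, the integral of this function against $M-\tilde M$ is at most
\[
C\int_{-\pi}^\pi\sum_m\frac{|\Lambda_m(\theta)|}m\,U(\theta)\,d\theta+\frac CR\le\frac CR
\]
in absolute value.
\end{proof}

For an individual topic $\phi_k$, take $j=V$ and the test function $(r-\|\phi-\phi_k\|_\infty)_+$, where $0<r\le1$. The second model must then put topic mass at least $M(\{\phi_k\})-C/(r\sqrt{\log(1/\varepsilon)})$ within distance $r$ of $\phi_k$.

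The Poisson likelihood entered the proof only through \eqref{eq:mom} and the bound on $\Psi-\tilde\Psi$. The same conclusion therefore holds for the ordinary variance measures $A\mapsto\operatorname{Var}\Theta(A)$ of any two CRMs with $\E e^T,\E e^{\tilde T}\le e^B$, provided that the moment generating functions of $X$ and $\tilde X$ differ by at most $\varepsilon$ on the polydisc of radius $1/2$.

\subsection{Sharpness}
The order in Theorem~\ref{thm:main} is already attained with two words, finitely many topics and light tails.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $V\ge2$ and $0<\varepsilon\le e^{-16}$. There are two models, each with $O(\sqrt{\log(1/\varepsilon)})$ topics, compound Poisson scores and $\E e^T\le e$, for which
\[
\mathrm{TV}(P,\tilde P)\le\varepsilon\qquad\text{and}\qquad W_1(M,\tilde M)\ge\frac c{\sqrt{\log(1/\varepsilon)}}.
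\]
\end{thm}
\begin{proof}
We choose jump sizes that hide the difference between the models in long documents, and topics that hide it in short ones. Put $L=\log(1/\varepsilon)$ and $m=\lceil13\sqrt L\rceil$.

\medskip\noindent\emph{Jump sizes.} Let $e_r(x)=e^{-2x}x^r/r!$ and $w(x)=x^2e^{-2x}$. Let $\mathcal C\subset C[0,L]$ be the convex set of functions $\sum_{r\ge m}c_re_r$ with real $|c_r|\le1/\varepsilon$. We claim that $w$ has uniform distance at least $1/15$ from $\mathcal C$.

Otherwise some $h\in\mathcal C$ has $|h|\le1$ on $[0,L]$ and $h(1)>e^{-2}-1/15>1/15$. The entire function $k(y)=h(y^2)$ is bounded by $1$ on $[-\sqrt L,\sqrt L]$, and by $e^{4L}$ on $|y|\le\sqrt L$. In the upper unit half-disc, the harmonic measure of the arc at $\xi$ is $\frac4\pi\operatorname{Im}\operatorname{artanh}\xi$, which is at most $2|\xi|$ for $|\xi|\le1/2$. The two-constants theorem, applied in both half-discs, gives $|k(y)|\le e^{16\sqrt L}$ for $|y|\le2$. As $k$ vanishes to order at least $2m$ at $0$,
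\[
|h(1)|=|k(1)|\le4^{-m}e^{16\sqrt L}\le e^{-2\sqrt L}<1/15.
\]
This contradiction proves the claim.

By the Hahn--Banach theorem there is a signed measure $\lambda$ on $[0,L]$, of total variation norm $1$, with $\int h\,d\lambda\le\int w\,d\lambda-1/15$ for every $h\in\mathcal C$. Since $\int w\,d\lambda\le1$, taking the supremum over $h$ yields
\begin{equation}\label{eq:lambda}
\int w\,d\lambda\ge\frac1{15},\qquad\sum_{r\ge m}\left|\int e_r\,d\lambda\right|\le\varepsilon.
\end{equation}

\medskip\noindent\emph{Topics.} For $0\le i\le m$ let $t_i=\cos(i\pi/m)$ and $\phi_i=(\frac{1+t_i}2,\frac{1-t_i}2,0,\dots,0)$. Let $\sigma$ give mass $(-1)^i/m$ to $\phi_i$, halved for $i=0$ and $i=m$. It has total variation norm $1$. By the discrete orthogonality of cosines, it annihilates all polynomials of degree less than $m$.

\medskip\noindent\emph{The models.} Let $\nu^+$ and $\nu^-$ be the positive and negative parts of $e^{-x}\lambda(dx)\sigma(d\phi)$. Put $\Theta^\pm=\sum x\delta_\phi$, summed over the points $(x,\phi)$ of a Poisson process with intensity $\nu^\pm$. Then $\E e^{T^\pm}=\exp\int(e^x-1)\,d\nu^\pm\le e$.

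Each point contributes an independent $\mathrm{Poi}(x\phi)$ vector to the document. The numbers of points that contribute the different count vectors $\alpha$ are independent Poisson variables, with means $\mu^\pm(\alpha)$ say. If $\alpha$ has $r$ words, then
\[
\mu^+(\alpha)-\mu^-(\alpha)=\int e_r\,d\lambda\cdot\int\mathrm{Mult}(\alpha\mid r,\phi)\,\sigma(d\phi).
\]
The second factor vanishes for $r<m$. Hence \eqref{eq:lambda} gives $\sum_\alpha|\mu^+(\alpha)-\mu^-(\alpha)|\le\varepsilon$, and coupling the Poisson variables gives $\mathrm{TV}(P^+,P^-)\le\varepsilon$.

Tilting multiplies the intensities by $e^{-x}$, so $M^+-M^-=(\int w\,d\lambda)\,\sigma$. Project along $a=(1,-1,0,\dots,0)$, which sends $\phi_i$ to $t_i$. Let $f(t)$ be the distance from $t$ to $\{t_i:i\text{ odd}\}$, capped at $1$. This function vanishes at the atoms of negative mass. It is at least $c/m$ at $t_i$ for every even $i\in[m/4,3m/4]$. Thus $W_1(M^+,M^-)\ge c/m$, after decreasing $c$.
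\end{proof}

\section{Variational Inference}
\subsection{The Model}
Let $D_1,\dots,D_N$ be independent documents from a model with document law $P_0$ and topic measure $M_0$. Unless stated otherwise, the model and $V$ may vary with $N$. Let $\Pi$ be any prior on a parameter $\vartheta$ that measurably indexes models, and let $Q$ be a data-dependent distribution for $\vartheta$. Its evidence lower bound (ELBO) and its \emph{deficit} are
\[
\mathcal L(Q)=\E_Q\sum_{n=1}^N\log P_\vartheta(D_n)-\KL(Q\|\Pi),\qquad\mathcal R_N=\Bigl(\sum_{n=1}^N\log P_0(D_n)-\mathcal L(Q)\Bigr)_+.
\]
An ELBO that also includes variational factors for the scores is at most $\mathcal L$ of its $\vartheta$-marginal. It can therefore be used to bound the deficit.

We need one concentration inequality for the empirical law $\hat P$ of $N$ documents drawn from any law $P$. On the polydisc of radius $1/2$, each function $\zeta\mapsto\zeta^\alpha$ is bounded by $1$. It is also $1$-Lipschitz for the maximum norm, since $r2^{1-r}\le1$ for integers $r\ge0$. Take a $t/4$-net and apply Hoeffding's inequality to real and imaginary parts. For $0<t<1$ and an absolute constant $C$, this gives
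\[
\Pr\{\dg(\hat P,P)>t\}\le4(C/t)^{2V}e^{-Nt^2/32}.
\]
Suppose that $V\le N^{1-\gamma}$ and $t=N^{-\gamma/3}$ for some $\gamma\in(0,1)$, or that $V$ and $t$ are fixed. Then for large $N$, uniformly in $P$,
\begin{equation}\label{eq:conc}
\Pr\{\dg(\hat P,P)>t\}\le e^{-Nt^2/40}.
\end{equation}

\subsection{The Variational Posterior Distribution}
The next result places no entropy condition on the prior, and does not require $Q$ to be a maximizer.

\begin{thm}\label{thm:vi}
(a) Fix $B\ge1$, $j\ge1$ and $\gamma\in(0,1)$. Suppose that $P_0(0)\ge e^{-B}$, $V\le N^{1-\gamma}$ and $\mathcal R_N=O_P(N^{1-\gamma})$. Then, for some $C=C(B,j,\gamma)$,
\[
Q\bigl\{W_j(M_\vartheta,M_0)>C/\sqrt{\log N}\bigr\}\to0\quad\text{in probability}.
\]
(b) Suppose that $V$ and the true model are fixed, that $\operatorname{ess\,inf}T=0$, and that $\mathcal R_N=o_P(N)$. Then the mass that $Q$ gives to any weak neighborhood of the true law of $\Theta$ tends to $1$ in probability.
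\end{thm}
\begin{proof}
Take $t=N^{-\gamma/3}$ in (a), and any fixed $t\in(0,1)$ in (b). Put $\lambda=Nt^2/40$ and
\[
\mathcal S=\{\vartheta:\dg(P_\vartheta,P_0)>2t\},\quad\Omega=\{\dg(\hat P,P_0)\le t\},\quad\mathrm{LR}_\vartheta=\prod_{n=1}^N\frac{P_\vartheta(D_n)}{P_0(D_n)}.
\]
By \eqref{eq:conc}, $\Pr(\Omega)\to1$. For $\vartheta\in\mathcal S$, the event $\Omega$ implies $\dg(\hat P,P_\vartheta)>t$. Applying \eqref{eq:conc} under $P_\vartheta$ gives $\E[\mathrm{LR}_\vartheta1_\Omega]\le e^{-\lambda}$. Hence
\[
Z=\int\mathrm{LR}_\vartheta\,e^{\lambda1_{\mathcal S}(\vartheta)}\,\Pi(d\vartheta)
\]
satisfies $\E[Z1_\Omega]\le2$. Jensen's inequality gives
\[
\E_Q[\log\mathrm{LR}_\vartheta+\lambda1_{\mathcal S}]-\KL(Q\|\Pi)\le\log Z,
\]
so $\lambda Q(\mathcal S)\le\mathcal R_N+\log Z$. In both cases $Q(\mathcal S)\to0$ in probability. Part (a) now follows from Theorem~\ref{thm:main}, and part (b) from Corollary~\ref{cor:cont}.
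\end{proof}

We make no claim about the particular variational family of~\cite{rk}. Its finitely many Poisson factors give positive probability to an all-zero score vector, under which a nonempty document is impossible. Its exact ELBO is thus $-\infty$ and cannot be used to bound $\mathcal R_N$.

\subsection{A Prior with Unknown Score Distributions}
We now give a prior and a variational family for which the deficit condition holds. Fix $V$ and put $\ell=\lceil N^{1/(2V+1)}\rceil$. Let $\phi_1,\dots,\phi_K$ be the points of $\Delta$ whose coordinates are multiples of $1/\ell$, so that $K\le(\ell+1)^{V-1}$. Each score takes values in $\{i/(\ell K):1\le i\le I\}$, where $I=\ell^2K$. The law $\pi_k$ of the $k$th score has a $\mathrm{Dirichlet}(1,\dots,1)$ prior, independently over $k$. The variational family is
\[
\prod_{k=1}^Kq(\pi_k)\prod_{n=1}^Nq(\mathbf S_n),
\]
where $\mathbf S_n$ is the score vector of document $n$ and each factor is unrestricted. Let $Q$ be the $\pi$-marginal of any member whose ELBO is within $1$ of the supremum.

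\begin{thm}\label{thm:prior}
Fix $V$ and $A$. If the true model has $\E T^4\le A$, then, for some $C=C(V,A)$,
\[
Q\bigl\{W_V(M_\pi,M_0)>C/\sqrt{\log N}\bigr\}\to0\quad\text{in probability}.
\]
\end{thm}
\begin{proof}
Partition $\Delta$ into cells $A_k$ on which $\|\phi-\phi_k\|_1\le V/\ell$. Let $S_k^*$ be the smallest allowed score that is at least $\Theta(A_k)$, or $\ell$ if there is none. These variables are independent. Write $\pi_k^*$ for their laws, $X^*=\sum_kS_k^*\phi_k$, and $P_*$ for the resulting document law.

By symmetry $\sum_k\phi_{kv}=K/V$, so $X_v^*\ge1/(\ell V)$. Also
\[
\|X-X^*\|_1\le\frac{VT+1}\ell+T1_{\{T>\ell\}}\le\frac{VT+1+T^2}\ell.
\]
We have $\KL(\mathrm{Poi}(x)\|\mathrm{Poi}(y))\le(x-y)^2/y$. Joint convexity therefore gives
\[
\KL(P_0\|P_*)\le\ell V\,\E\|X-X^*\|_1^2\le C/\ell.
\]

Take $q(\mathbf S_n)$ to be the conditional law of the scores given $D_n$ under $\pi^*$. Take $q(\pi_k)$ to be the prior conditioned on $\pi_k\ge(1-\frac1{NK})\pi_k^*$ in every coordinate. This event is a copy of the simplex scaled by $1/(NK)$, so its prior probability is $(NK)^{-(I-1)}$. The ELBO of this member of the family is at least
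\[
\sum_{n=1}^N\log P_*(D_n)+NK\log\Bigl(1-\frac1{NK}\Bigr)-KI\log(NK).
\]
The middle term is at least $-2$. Consequently
\[
\mathcal R_N\le\Bigl(\sum_{n=1}^N\log\frac{P_0(D_n)}{P_*(D_n)}\Bigr)_++3+KI\log(NK).
\]
The first term has mean at most $N\,\KL(P_0\|P_*)+1\le CN/\ell+1$, and $KI\le C\ell^{2V}$. Thus $\mathcal R_N=O_P(N^{2V/(2V+1)}\log N)$. Finally $P_0(0)\ge e^{-\E T}\ge e^{-A^{1/4}}$, so Theorem~\ref{thm:vi}(a) applies with $j=V$ and $\gamma=1/(2V+2)$.
\end{proof}

\section{The Minimum Distance Estimator}
A minimum distance fit attains the same rate with a growing vocabulary and no moment condition. Together with Theorem~\ref{thm:lower}, it determines the minimax rate.

\begin{thm}\label{thm:minimax}
Fix $B\ge1$, $j\ge1$ and $\gamma\in(0,1)$. There are positive constants $c$ and $C$, depending only on these, such that for all large $N$ and all $2\le V\le N^{1-\gamma}$,
\[
\frac c{\sqrt{\log N}}\le\inf_{\hat M}\ \sup_{P(0)\ge e^{-B}}\E\,W_j(\hat M,M)\le\frac C{\sqrt{\log N}}.
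\]
The infimum is over estimators based on $N$ independent documents, and the supremum is over models. The lower bound still holds for models with finitely many topics and $\E e^T\le e$.
\end{thm}
\begin{proof}
Let $t=N^{-\gamma/3}$. Fix a sequence of models in the class whose document laws are $\dg$-dense in it. Choose the first one whose distance to $\hat P$ is within $t$ of the infimum, and report its topic measure. By \eqref{eq:conc}, its document law is within $3t$ of $P$ with probability at least $1-e^{-Nt^2/40}$. On that event Theorem~\ref{thm:main} bounds the loss. On the complement the loss is at most $2e^B$. This proves the upper bound.

For the lower bound, take the two models of Theorem~\ref{thm:lower} with $\varepsilon=1/(4N)$. They lie in the class because $\E e^{-T}\ge1/\E e^T\ge e^{-1}$. The laws of their $N$-document samples are within $1/4$ in total variation. Since $W_j\ge W_1$, Le Cam's two-point bound shows that every estimator has risk at least $\frac38W_1(M,\tilde M)\ge c/\sqrt{\log N}$ under one of them.
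\end{proof}

The two models in the lower bound have $\E T^4\le24e$. So for $A\ge24e$, no method improves on the rate of Theorem~\ref{thm:prior} uniformly over its class.

\section{Conclusion}
Independence and nonnegativity of the scores are enough to identify the topic measure of a Poisson factor model, however many topics it has. We determined the exact order of the worst-case stability of this identification, for projections of fixed dimension and a fixed lower bound on the probability of an empty document. In particular, fits from different score families have nearby topic measures whenever their document laws are close enough.

The rate is logarithmic because it is uniform over all score distributions, and it does not exclude faster rates for a specified family. Our constants deteriorate exponentially in $B$, so the bounds are not numerically useful for long documents. We have not shown that either of our procedures runs in polynomial time. The best dependence on $B$, and an efficient algorithm with the same guarantee, remain open.

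\end{document}
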